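\documentclass[11pt,reqno,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{c_{\overline{\Lambda}}}
\newcommand{\uL}{u_{\overline{\Lambda}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{A Pathwise Proof of the Gradient Formula for Deterministic Controls of One-Dimensional Stochastic Reaction-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Stannat and Wessels for the gradient of a quadratic cost functional, constrained by a reaction-diffusion equation on a bounded interval with additive trace class noise and deterministic controls in $L^6$. As in their work, the nonlinearity is $C^1$, and its derivative is bounded above and grows at most quadratically. The proof tests the difference of two states against the adjoint state, path by path. It involves no linearized equation, uses only second moments of the state, and gives Fr\'echet rather than G\^ateaux differentiability. For Lipschitz multiplicative noise we also reprove, without a tightness argument, that an optimal control exists in every closed ball of $L^6$. If the noise coefficient is moreover differentiable, we recover the first order condition.
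\end{abstract}

{\small
\noindent\textit{Mathematics Subject Classification (2020) ---} Primary: 93E20, 49K45; Secondary: 60H15, 35K57.

\noindent\textit{Keywords and phrases ---} Stochastic reaction-diffusion equations, deterministic controls, adjoint state, increment formula, stochastic Schl\"ogl model.
}

\tableofcontents

\section{Introduction}

This note concerns the controlled SPDE
\begin{equation}\label{state}
\begin{cases}
\mathrm{d}u^g_t=\left[\Delta u^g_t+f(u^g_t)+b(t)g(t)\right]\mathrm{d}t+\sigma(t,u^g_t)\dd W^Q_t,\\
u^g_0=u^0,
\end{cases}
\end{equation}
on a bounded interval $\Lambda$, with Neumann boundary conditions, trace class noise and a deterministic control $g$. The derivative of $f$ is bounded above and grows at most quadratically. The standard example is the Schl\"ogl nonlinearity $f(r)=kr(1-r)(r-\vartheta)$ with $k>0$ and $\vartheta\in(0,1)$. Section \ref{setting} lists the assumptions in full.

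The quantity to be minimized is $J(g):=\E[j(g)]$, where
\begin{equation}\label{cost}
j(g):=\frac{\cL}{2}\int_0^T\!\!\int_\Lambda(u^g-\uL)^2\dd x\dd t+\frac{c_T}{2}\int_\Lambda(u^g_T-u^T)^2\dd x+\frac{\lambda}{2}\int_0^T\!\!\int_\Lambda g^2\dd x\dd t
\end{equation}
is the cost along one path. Stannat and Wessels \cite[Theorem 4.1]{SW} proved that, for additive noise,
\begin{equation}\label{formula}
\nabla J(g)=\E\left[bp+\lambda g\right],
\end{equation}
where $p$ solves a backward PDE with random coefficients. This formula is the basis of their numerical method, because it requires no backward SPDE.

The proof in \cite{SW} starts by differentiating $g\mapsto u^g$, with a technique attributed there to Marinelli and Scarpa \cite{MS}. Even for additive noise, this takes sixth moment bounds for the state and for the solution of the linearized equation, the Gagliardo--Nirenberg inequality, and a further energy estimate for the linearization error. The chain rule and a duality identity then give \eqref{formula}. Spille and Stannat \cite{SS} treat McKean--Vlasov equations in the same order, beginning with higher moments and the derivative of the state. Adjoint calculus for feedback controls is developed in \cite{SVW}.

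In deterministic control it has long been known that a cost can be differentiated without differentiating the state. One pairs the increment of the state with an adjoint and estimates the remainder. This is the increment method of Rozonoer \cite{Roz}. Versions for PDE constraints are due to Ito, Kunisch and Peichl \cite{IKP} and to Sturm \cite{Sturm}. An exact increment formula for deterministic semilinear equations with globally Lipschitz coefficients appears in \cite{CPSA}; it relies on differentiability of the flow. For random elliptic equations, Geiersbach and Scarinci \cite{GS} obtain the gradient by averaging derivatives of the sample cost.

We apply the increment method to each path of \eqref{state}, so the method itself is borrowed. Two observations make it short under the assumptions of \cite{SW}. First, $f'$ maps $L^2(\Lambda)$ continuously into $L^1(\Lambda)$, and in one dimension an $L^1$ function is a bounded multiplier from $H^1$ to its dual. The energy norm therefore controls the remainder. Second, we never estimate the expectation of that remainder directly, which would call for higher moments. The pathwise cost obeys an elementary Lipschitz bound, and this bound both dominates the difference quotients and shows that $bp$ is square integrable. What remains is one Gr\"onwall estimate, one integration by parts and dominated convergence (cf.\ Theorem \ref{main}).

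Section \ref{setting} fixes the setting and the textbook results that we quote. Section \ref{expansion} expands the pathwise cost for additive noise, and Section \ref{gradient} takes expectations to obtain \eqref{formula} and the minimum principle. Section \ref{multiplicative}, on which the preceding sections do not depend, gives short proofs of the two theorems of \cite{SW} on multiplicative noise. No statement proved in \cite{SW} is used.

\section{General Setting and Preliminaries}\label{setting}

Fix $T>0$ and put $\Lambda_T:=(0,T)\times\Lambda$. We use the spaces
\begin{gather*}
H:=L^2(\Lambda),\qquad V:=H^1(\Lambda),\qquad U:=L^2(\Lambda_T),\qquad G:=L^6(\Lambda_T)\subset U,\\
X:=C([0,T];H)\cap L^2(0,T;V),\qquad \cW:=L^2(0,T;V)\cap H^1(0,T;V^*),
\end{gather*}
with $\|v\|_V^2=\|v\|_H^2+\|\partial_xv\|_H^2$ and $\|v\|_X^2=\sup_t\|v_t\|_H^2+\int_0^T\|v_t\|_V^2\dd t$. A bracket without subscript is the duality of $V^*$ and $V$. The Neumann Laplacian is given by $\langle\Delta v,\varphi\rangle=-\langle\partial_xv,\partial_x\varphi\rangle_H$. The letter $C$ denotes deterministic constants that may change from line to line.

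Our assumptions are those of \cite{SW}. The process $W^Q$ is a $Q$-Wiener process in $H$, with $\operatorname{tr}Q<\infty$, on a filtered probability space satisfying the usual conditions. The data are $u^0\in L^6(\Omega,\mathcal F_0;H)$, $b\in L^\infty(\Lambda_T)$, $\uL\in U$, $u^T\in H$ and $\cL,c_T,\lambda\ge0$. The function $f\in C^1(\R)$ satisfies $f(0)=0$ and, for some $L\geq 0$,
\begin{equation*}
f'(r)\le L,\qquad |f'(r)|\le C(1+r^2),\qquad r\in\R.
\end{equation*}
For $\sigma:[0,T]\times H\to L(H)$ we require that $B(t,v):=\sigma(t,v)\sqrt Q$ be measurable and satisfy, in the Hilbert--Schmidt norm,
\begin{equation}\label{noise}
\|B(t,v)-B(t,\tilde v)\|_{\HS}^2\le L_\sigma\|v-\tilde v\|_H^2,\qquad \|B(t,0)\|_{\HS}\le C.
\end{equation}
The noise is called \emph{additive} if $\sigma$ is a real constant. Controls belong to $G$, and the admissible set is $G_{\mathrm{ad}}:=\{g\in G:\|g\|_{L^6}\le\kappa\}$ for some $\kappa\ge0$.

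The nonlinearity will enter through its secant slope $D(r,s):=\int_0^1f'(r+\theta s)\dd\theta$. This function is continuous on $\R^2$, and
\begin{equation}\label{slope}
f(r+s)-f(r)=D(r,s)s,\quad D(r,0)=f'(r),\quad D\le L,\quad |D(r,s)|\le C(1+r^2+s^2).
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] For $\alpha\in L^1(\Lambda)$ and $v,\varphi\in V$ we have $\int_\Lambda|\alpha v\varphi|\dd x\le C\|\alpha\|_{L^1}\|v\|_V\|\varphi\|_V$.
\item[(ii)] For every finite measure $\mu$, the map $(v,z)\mapsto D(v,z)$ is continuous from $L^2(\mu)\times L^2(\mu)$ to $L^1(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the embedding $V\subset L^\infty(\Lambda)$. Part (ii) is the usual continuity of Nemytskii operators. Indeed, every subsequence of a sequence converging in $L^2$ has a further subsequence that converges almost everywhere and has a majorant in $L^2$. Along it, \eqref{slope} allows dominated convergence.
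\end{proof}

A solution of \eqref{state} is an adapted process with paths in $X$ that almost surely satisfies the integrated equation in $V^*$ for all $t$. Since $f(v)=D(0,v)v$, Lemma \ref{basic} gives $\|f(v)\|_{V^*}\le C(1+\|v\|_H^2)\|v\|_V$. Thus the drift lies in $L^2(0,T;V^*)$ along every path.

Sections \ref{expansion} and \ref{gradient} rely on three standard results. The first is the well-posedness theorem that is also quoted in \cite{SW}; it is needed to define $J$.

\begin{enumerate}
\item[(A)] For every $g\in G$, equation \eqref{state} has a unique solution, and $\E\|u^g\|_X^2<\infty$. In particular $J(g)<\infty$. See \cite[Theorem 5.1.3 and Example 5.1.8]{LR}.
\item[(B)] The space $\cW$ embeds in $X$. For $v,z\in\cW$ the function $\langle v_t,z_t\rangle_H$ is absolutely continuous, with derivative $\langle\partial_tv,z\rangle+\langle\partial_tz,v\rangle$. See \cite[Lemma 7.3]{Rou}.
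\item[(C)] Let $A\in C([0,T];L(V,V^*))$ satisfy $\langle A(t)v,v\rangle\le-\|v\|_V^2+C\|v\|_H^2$ for all $t$ and $v$. For $F\in L^2(0,T;V^*)$ and $v^0\in H$ there is a unique $v\in\cW$ with $\partial_tv=Av+F$ and $v_0=v^0$. This is J.-L.~Lions' theorem \cite[Theorem 10.9]{Bre}.
\end{enumerate}

Given $g,h\in G$, we write throughout
\begin{equation*}
u:=u^g,\qquad w:=u^{g+h}-u^g,\qquad a_t:=D(u_t,w_t),
\end{equation*}
so that $f(u^{g+h})-f(u^g)=aw$ and $a\le L$. Expanding the squares in \eqref{cost} gives
\begin{equation}\label{squares}
j(g+h)-j(g)=\ell+q,
\end{equation}
where
\begin{align*}
\ell&:=\cL\langle u-\uL,w\rangle_U+c_T\langle u_T-u^T,w_T\rangle_H+\lambda\langle g,h\rangle_U,\\
q&:=\tfrac12\left(\cL\|w\|_U^2+c_T\|w_T\|_H^2+\lambda\|h\|_U^2\right).
\end{align*}

\section{First Order Expansion of the Pathwise Cost}\label{expansion}

In this section and the next the noise is additive and $g\in G$ is fixed. The constants $C$ do not depend on $g$, $h$, $u^0$, $\sigma$ or $Q$. We begin with the only energy estimate that is needed.

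\begin{lemma}\label{lipschitz}
For every $h\in G$, almost surely, $w\in\cW$, $\|w\|_X\le C\|h\|_U$, $q\le C\|h\|_U^2$ and
\begin{equation}\label{dominate}
|j(g+h)-j(g)|\le C\|h\|_U\left(\sqrt{j(g)}+\|h\|_U\right).
\end{equation}
\end{lemma}

\begin{proof}
The noise cancels when the two state equations are subtracted. Hence $w\in\cW$ and
\begin{equation}\label{difference}
\partial_tw=\Delta w+aw+bh,\qquad w_0=0.
\end{equation}
By (B) and $a\le L$,
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\|w_t\|_H^2+2\|w_t\|_V^2\le(2L+3)\|w_t\|_H^2+\|b(t)h(t)\|_H^2.
\end{equation*}
Gr\"onwall's inequality gives the bound on $w$, and with it the bound on $q$. Since $|\ell|\le2\sqrt{j(g)\,q}$ by the Cauchy--Schwarz inequality, \eqref{dominate} follows from \eqref{squares}.
\end{proof}

For each path $u\in X$, the adjoint state $p$ is defined by
\begin{equation}\label{adjoint}
\begin{cases}
-\partial_tp=\Delta p+f'(u)p+\cL(u-\uL),\\
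p_T=c_T(u_T-u^T).
\end{cases}
\end{equation}
By Lemma \ref{basic}, the map $t\mapsto\Delta+f'(u_t)$ is continuous with values in $L(V,V^*)$. As $f'\le L$, result (C) applies after time reversal and yields a unique solution $p\in\cW$. Set
\begin{equation*}
\gamma:=bp+\lambda g,\qquad R(h):=j(g+h)-j(g)-\langle\gamma,h\rangle_U.
\end{equation*}

\begin{proposition}\label{pathwise}
If $h_n\in G\setminus\{0\}$ and $\|h_n\|_U\to0$, then $R(h_n)/\|h_n\|_U\to0$ almost surely.
\end{proposition}

\begin{proof}
Fix a path for which Lemma \ref{lipschitz} and \eqref{difference} hold for all the $h_n$, and let $h$ be one of them. We differentiate $\langle p_t,w_t\rangle_H$ by (B) and insert \eqref{difference} and \eqref{adjoint}. The Laplacians cancel, and integration over $[0,T]$ leaves
\begin{equation*}
c_T\langle u_T-u^T,w_T\rangle_H+\cL\langle u-\uL,w\rangle_U=\langle bp,h\rangle_U+\int_{\Lambda_T}\big(a-f'(u)\big)wp\dd x\dd t.
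\end{equation*}
Together with \eqref{squares}, this is the exact identity
\begin{equation*}
R(h)=\int_{\Lambda_T}\big(a-f'(u)\big)wp\dd x\dd t+q.
\end{equation*}
Lemma \ref{basic}(i) and Lemma \ref{lipschitz} therefore give
\begin{equation*}
\frac{|R(h)|}{\|h\|_U}\le C\|p\|_X\sup_{t\in[0,T]}\|D(u_t,w_t)-D(u_t,0)\|_{L^1}+C\|h\|_U.
\end{equation*}
The map $D:H\times H\to L^1(\Lambda)$ is continuous and the set $\{u_t:t\in[0,T]\}$ is compact in $H$. Hence $D(u_t,z)\to D(u_t,0)$ uniformly in $t$ as $\|z\|_H\to0$. Since $\sup_t\|w_t\|_H\le C\|h\|_U$, the right-hand side tends to zero along $(h_n)$.
\end{proof}

\section{The Gradient of the Cost Functional}\label{gradient}

It remains to take expectations. The bound \eqref{dominate} supplies all the integrability that this requires.

\begin{theorem}\label{main}
Under the assumptions of Section \ref{setting}, let the noise be additive, let $g\in G$, and let $p$ solve \eqref{adjoint}. Then $\gamma=bp+\lambda g$ is a $U$-valued random variable with $\E\|\gamma\|_U^2\le CJ(g)$, and
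\begin{equation}\label{frechet}
J(g+h)=J(g)+\langle\E[\gamma],h\rangle_U+o(\|h\|_U)\qquad\text{as }\|h\|_U\to0,\ h\in G.
\end{equation}
In particular, $J:L^6(\Lambda_T)\to\R$ is Fr\'echet differentiable, and for almost every $(t,x)\in\Lambda_T$
\begin{equation*}
\nabla J(g)(t,x)=\E\left[b(t,x)p_t(x)+\lambda g(t,x)\right].
\end{equation*}
\end{theorem}

\begin{proof}
For $h\in G\setminus\{0\}$, Proposition \ref{pathwise} with $h_n=h/n$ shows that
\begin{equation*}
\langle\gamma,h\rangle_U=\lim_{n\to\infty}n\big(j(g+h/n)-j(g)\big)\qquad\text{almost surely.}
\end{equation*}
So $\langle\gamma,h\rangle_U$ is measurable, and \eqref{dominate} bounds its modulus by $C\sqrt{j(g)}\,\|h\|_U$. Let $h$ run through a countable subset of $G$ that is dense in $U$. It follows that $\gamma$ is measurable and that $\|\gamma\|_U\le C\sqrt{j(g)}$ almost surely. This proves the first assertion.

Now let $h_n\in G\setminus\{0\}$ be any sequence with $\|h_n\|_U\to0$. By \eqref{dominate} and the bound on $\gamma$,
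\begin{equation*}
\frac{|R(h_n)|}{\|h_n\|_U}\le C\Big(\sqrt{j(g)}+\sup_m\|h_m\|_U\Big)\qquad\text{almost surely.}
\end{equation*}
The right-hand side is integrable because $J(g)<\infty$. Proposition \ref{pathwise} and dominated convergence give $\E[R(h_n)]/\|h_n\|_U\to0$, which is \eqref{frechet}. The last assertions follow from $\|h\|_U\le C\|h\|_{L^6}$ and Fubini's theorem.
\end{proof}

The minimum principle \cite[Theorem 4.2]{SW} is an immediate consequence.

\begin{theorem}\label{principle}
In the setting of Theorem \ref{main}, let $g^*$ be a local minimizer of $J$ in $G_{\mathrm{ad}}$, with adjoint state $p$. Then
\begin{equation*}
\E\left[\langle bp+\lambda g^*,h-g^*\rangle_U\right]\ge0\qquad\text{for all }h\in G_{\mathrm{ad}}.
\end{equation*}
\end{theorem}

\begin{proof}
Since $G_{\mathrm{ad}}$ is convex, $J(g^*+\delta(h-g^*))-J(g^*)\ge0$ for small $\delta>0$. Divide by $\delta$ and apply \eqref{frechet}.
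\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem \ref{main} contains \cite[Theorem 4.1]{SW}, where the derivative is a G\^ateaux derivative on $L^6(\Lambda_T)$. We need the sixth powers in the assumptions on $u^0$ and $g$ only to quote (A). Apart from the equation itself, the proof uses only that the states have paths in $X$ and finite expected cost.
\item The moment bound quantifies the Monte Carlo step of the algorithm in \cite[Section 5]{SW}. If $\gamma_1,\dots,\gamma_N$ are independent copies of $\gamma$, then
\begin{equation*}
\E\Big\|\frac1N\sum_{i=1}^N\gamma_i-\nabla J(g)\Big\|_U^2\le\frac{\E\|\gamma\|_U^2}{N}\le\frac{CJ(g)}{N}.
\end{equation*}
\end{enumerate}
\end{remark}

\section{Existence and First Order Condition for Multiplicative Noise}\label{multiplicative}

We now allow any $\sigma$ satisfying \eqref{noise}, and reprove Theorems 2.1 and 3.1 of \cite{SW}. Constants may now depend on $\sigma$ and $Q$. Two more standard results are used.

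\begin{enumerate}
\item[(D)] The embedding $\cW\subset U$ is compact. This is the Aubin--Lions lemma \cite[Lemma 7.7]{Rou}.
\item[(E)] Let $Y_t=\int_0^tF\dd s+\int_0^t\Phi\dd W^Q$ with progressively measurable $F$ and $\Phi$. Suppose that almost surely $F\in L^2(0,T;V^*)$, $\Phi\sqrt Q\in L^2(0,T;\HS)$ and $Y\in L^2(0,T;V)$. Then $Y$ has paths in $X$, and
\begin{equation*}
\mathrm d\|Y\|_H^2=\big(2\langle F,Y\rangle+\|\Phi\sqrt Q\|_{\HS}^2\big)\dd t+2\langle Y,\Phi\dd W^Q\rangle_H.
\end{equation*}
See \cite[Chapter I, \S3]{KR}, and compare \cite[Theorem 4.2.5]{LR}.
\end{enumerate}

In the following energy estimate, the right-hand side involves only the mean of $w$, because the control is deterministic.

\begin{lemma}\label{energy}
Let $g,h\in G$ and $K:=2L+2+L_\sigma$. For every $t\in[0,T]$,
\begin{multline}\label{mean}
e^{-Kt}\E\|w_t\|_H^2+2\,\E\int_0^te^{-Ks}\Big(\|w_s\|_V^2+\int_\Lambda(L-a_s)w_s^2\dd x\Big)\dd s\\
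\le2\int_0^te^{-Ks}\langle b(s)h(s),\E w_s\rangle_H\dd s.
\end{multline}
Consequently,
\begin{equation}\label{bound}
\sup_{t\in[0,T]}\E\|w_t\|_H^2+\E\int_0^T\Big(\|w_t\|_V^2+\int_\Lambda|a_t|w_t^2\dd x\Big)\dd t\le C\|h\|_U^2.
\end{equation}
\end{lemma}

\begin{proof}
The drift of $w$ is $\Delta w+aw+bh$. Apply (E) and the product rule to $e^{-Kt}\|w_t\|_H^2$, and bound the It\^o correction by \eqref{noise}. The stochastic integral has quadratic variation at most $C\|w\|_X^4$. By (A) and the Burkholder--Davis--Gundy inequality it is a martingale, so taking expectations gives \eqref{mean}. For \eqref{bound}, use $2\langle bh,\E w\rangle_H\le\|bh\|_H^2+\E\|w\|_V^2$ and $|a|\le(L-a)+L$.
\end{proof}

The existence proofs in \cite{SW} and \cite{SS} use tightness of the laws and a Skorokhod representation. The alternative strategy of showing that weak convergence of controls forces strong convergence of states is found in \cite{Lis,CMF}. Here \eqref{mean} reduces it to compactness of a sequence of deterministic functions.

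\begin{theorem}\label{existence}
Under the assumptions of Section \ref{setting}, let $g_n,g\in G$ with $g_n\rightharpoonup g$ in $U$. Then
\begin{equation}\label{strong}
\E\|u^{g_n}-u^g\|_U^2+\E\|u^{g_n}_T-u^g_T\|_H^2\to0.
\end{equation}
Moreover, $J$ attains its minimum on $G_{\mathrm{ad}}$.
\end{theorem}

\begin{proof}
Let $w^n$ and $a^n$ correspond to $h_n:=g_n-g$, and put $m^n:=\E w^n$. By \eqref{bound} and \eqref{slope}, the sequence $(m^n)$ is bounded in $L^2(0,T;V)$, and $\E\|a^n_t\|_{L^1}$ is bounded uniformly in $n$ and $t$. Taking expectations in the equation for $w^n$ yields
\begin{equation*}
\partial_tm^n=\Delta m^n+\E[a^nw^n]+bh_n.
\end{equation*}
The embedding $L^1(\Lambda)\subset V^*$ and the Cauchy--Schwarz inequality give
\begin{equation*}
\big\|\E[a^n_tw^n_t]\big\|_{V^*}^2\le C\,\E\|a^n_t\|_{L^1}\;\E\int_\Lambda|a^n_t|(w^n_t)^2\dd x.
\end{equation*}
By \eqref{bound}, $(m^n)$ is thus bounded in $\cW$, and by (D) it is relatively compact in $U$. Since $e^{-Kt}bh_n\rightharpoonup0$ in $U$, the right-hand side of \eqref{mean} at $t=T$ tends to zero. This proves \eqref{strong}.

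The set $G_{\mathrm{ad}}$ is convex, bounded and closed in $U$. A minimizing sequence therefore has a subsequence converging weakly to some $g^*\in G_{\mathrm{ad}}$. The first two terms of $J$ converge along it by \eqref{strong}, and the third is weakly lower semicontinuous. Hence $g^*$ is a minimizer.
\end{proof}

For the first order condition, weak convergence of the difference quotients of the state is enough, since $\ell$ is linear in $(w,h)$. Weak limits of difference quotients are a familiar device, used for instance by Scarpa \cite{Sca}. We do not reprove the strong convergence stated in \cite[Proposition 3.1]{SW}.

\begin{theorem}\label{firstorder}
In addition to the assumptions of Section \ref{setting}, let $\sigma(t,\cdot)$ be Fr\'echet differentiable for every $t$. For $g,h\in G$ and $u=u^g$, the equation
\begin{equation}\label{linearized}
\mathrm dy=\left[\Delta y+f'(u)y+bh\right]\mathrm dt+\sigma'(t,u)y\dd W^Q,\qquad y_0=0,
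\end{equation}
has a unique adapted solution with paths in $X$. The functional $J$ is G\^ateaux differentiable on $G$, with
\begin{equation}\label{derivative}
J'(g)h=\E\left[\cL\langle u-\uL,y\rangle_U+c_T\langle u_T-u^T,y_T\rangle_H\right]+\lambda\langle g,h\rangle_U.
\end{equation}
Every local minimizer $g^*$ in $G_{\mathrm{ad}}$ satisfies $J'(g^*)(h-g^*)\ge0$ for all $h\in G_{\mathrm{ad}}$.
\end{theorem}

\begin{proof}
Since $\operatorname{tr}Q<\infty$, the map $B(t,\cdot):H\to\HS$ is Fr\'echet differentiable, and $\|B'\|\le\sqrt{L_\sigma}$ by \eqref{noise}. If $z$ is the difference of two solutions of \eqref{linearized}, then (E) bounds $e^{-Kt}\|z_t\|_H^2$ by a continuous local martingale starting at zero. This local martingale is nonnegative and hence vanishes, which proves uniqueness.

Let $0\ne\delta_n\to0$, let $w^n$ and $a^n$ correspond to the increment $\delta_nh$, and set
\begin{equation*}
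y^n:=w^n/\delta_n,\qquad \rho_n:=(L-a^n)^{1/2},\qquad \rho:=(L-f'(u))^{1/2}.
\end{equation*}
By \eqref{bound}, along a subsequence,
\begin{equation*}
y^n\rightharpoonup y\ \text{in }L^2(\Omega\times(0,T);V),\quad y^n_T\rightharpoonup\eta\ \text{in }L^2(\Omega;H),\quad \rho_ny^n\rightharpoonup\zeta\ \text{in }L^2(\Omega\times\Lambda_T),
\end{equation*}
with $y$ progressively measurable. We pass to the limit in the drift and in the noise separately.

For the drift, $w^n\to0$ in $L^2(\Omega\times\Lambda_T)$. Lemma \ref{basic}(ii) and $|\rho_n-\rho|^2\le|a^n-f'(u)|$ show that $\rho_n\to\rho$ in the same space. The product of a strongly and a weakly convergent sequence in $L^2$ converges weakly in $L^1$. Applying this twice gives first $\zeta=\rho y$ and then $\rho_n^2y^n\rightharpoonup\rho^2y$. Therefore $a^ny^n\rightharpoonup f'(u)y$ in $L^1(\Omega\times\Lambda_T)$.

For the noise, differentiability gives
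\begin{equation*}
\delta_n^{-1}\big(B(t,u+w^n)-B(t,u)\big)=B'(t,u)y^n+e_n,\qquad \|e_n\|_{\HS}=\varepsilon_n\|y^n\|_H,
\end{equation*}
where $0\le\varepsilon_n\le2\sqrt{L_\sigma}$ and $\varepsilon_n\to0$ in measure on $\Omega\times(0,T)$. So $e_n$ is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$. The left-hand side thus converges weakly to $B'(t,u)y$ in $L^2(\Omega\times(0,T);\HS)$.

Let $Y_t$ be the integral over $[0,t]$ of the right-hand side of \eqref{linearized}, evaluated at the weak limit $y$. The stochastic integral is bounded and linear, hence weakly continuous. Consequently, for $\varphi\in V$ and $\xi\in L^\infty(\Omega)$,
\begin{equation*}
\E[\xi\langle y^n_t,\varphi\rangle_H]\to\E[\xi\langle Y_t,\varphi\rangle]\qquad\text{for every }t\in[0,T],
\end{equation*}
and the left-hand side is bounded in $n$ and $t$ by \eqref{bound}. It follows that $Y=y$ almost everywhere and $Y_T=\eta$. By Lemma \ref{basic}, the drift of $Y$ lies in $L^2(0,T;V^*)$ almost surely. By (E), $Y$ is a solution of \eqref{linearized} with paths in $X$. Uniqueness shows that the weak limits do not depend on the sequence or the subsequence.

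Finally, apply \eqref{squares} to the increment $\delta_nh$, take expectations and divide by $\delta_n$. The linear part converges to the right-hand side of \eqref{derivative}, while $\E[q]/\delta_n\to0$ by \eqref{bound}. The limit is linear in $h$ by uniqueness, and \eqref{bound} bounds it by a multiple of $\|h\|_U$. The condition at a local minimizer follows as in the proof of Theorem \ref{principle}.
\end{proof}

\end{document}
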